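# When Examples Can Simply Add Up: Characterizing In-Context Learning of Noisy Tasks Without Contextualization

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models form a function vector (FV) by adding up contributions from individual demonstrations, after the demonstrations have been *contextualized* by attending to each other. We determine what can be learned when this step is removed. We consider finite task families with i.i.d. examples and bounded likelihood ratios, as produced by label noise on a shared input distribution. Logits and MLPs are arbitrary, values are bounded, and head outputs are randomly rounded to finite precision.

An explicit ambiguity index characterizes the families that an uncontextualized transformer of unrestricted depth can identify. A second index does the same for one additive layer. Both are tight up to factors polynomial in the model size, the likelihood-ratio bound, and the logarithms of the problem size. The proof shows that adaptively chosen sums over one prompt can be simulated from a few population means and conditional samples.

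As a consequence, there are $N$ noisy tasks for which contextualized Keys allow size $O(\log N)$ with $O(N\log N)$ examples. Without contextualization, polylogarithmic size requires $N^{2-o(1)}$ examples, however it is divided between width and depth.

## 1 Introduction

During in-context learning (ICL), a language model compresses its demonstrations into a **function vector** that can be reused on new queries (Hendel et al., 2023; Todd et al., 2024). Bakalova et al. (2025) divide this computation into **contextualization**, where examples read earlier examples, and **aggregation**, where the last token reads the examples.

Wang et al. (2026) find that the FV is close to a weighted sum of per-example vectors. By deleting all attention between examples, they show that contextualization helps mainly by changing the weights, especially on ambiguous prompts. Their theorem treats two tasks and one uncontextualized head, and so leaves a basic question open. The ablated network is still deep, and its last token can revisit every example in every layer. Which task families can it learn, and when is contextualization necessary?

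We answer this question for finite families with i.i.d. examples and bounded likelihood ratios, up to the polynomial factors stated below. Our contributions are:

1. One functional of a distribution over task pairs governs identification. All such distributions matter for one uncontextualized layer. Only those that are uniform on a subfamily matter at unrestricted depth. (Section 3)
2. A depth-$D$ uncontextualized transformer is equivalent to $D$ rounds of statistical queries and conditional samples. No norm or smoothness bound on logits or MLPs is needed, and the overhead depends on prompt length only polylogarithmically. (Section 4)
3. Contextualization can save an exponential factor in size, or a superpolynomial factor in the number of examples. The first saving needs only contextualized Keys in the FV head. (Section 5)

## 2 Background and Preliminaries

### 2.1 In-Context Learning with Overlapping Tasks

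Let $Z=\mathcal X\times\mathcal Y$ be finite. A family $\mathcal T$ consists of $N\ge2$ tasks with distinct laws $P_t$ on $Z$. A prompt contains $n$ independent examples $z_i\sim P_t$, and a query that is independent of the task and the examples.

Throughout we assume **overlap**: for some fully supported law $Q$ and some $\eta\in(0,1)$,
$$\eta Q\le P_t\le Q/\eta\qquad\text{for all }t.$$
For instance, suppose the tasks share an input law and each label is replaced by a uniform one with probability $\nu>0$. Then $\eta=\min(\nu,1/|\mathcal Y|)$ works.

Write $\ell_t=P_t/Q$. Norms and inner products of functions are taken in $L^2(Q)$. Put
$$B=\log_2(n|Z|N)+1/\eta,\qquad n_*=\max_{t\ne t'}\|\ell_t-\ell_{t'}\|^{-2}.$$
A learner **identifies** the family if it outputs $t$ with probability at least $2/3$ under each $P_t$. Since $\mathrm{KL}(P_t\|P_{t'})\le\|\ell_t-\ell_{t'}\|^2/\eta$, every learner needs $\Omega(\eta n_*)$ examples. The letter $C$ denotes a sufficiently large absolute constant.

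### 2.2 Uncontextualized and Contextualized Models

An **uncontextualized transformer** has $D$ layers with $d$ scalar heads each. A vector-valued head counts as several scalar heads. The last token has a state $h$, initialized from the query and possibly a random seed. Each head computes
$$o=\frac{\sum_{i=0}^n e^{\alpha(h,i,z_i)}\,\psi(h,i,z_i)}{\sum_{i=0}^n e^{\alpha(h,i,z_i)}}.$$
Here $\alpha$ is any real function, $\psi$ is any function into $[-1,1]$, and position $0$ is an attention sink.

The output is rounded to $2^{-b}\lfloor2^bo+U\rfloor$, where $b\ge1$ and $U$ is a fresh uniform variable on $[0,1)$. The next state is any function of $h$ and the rounded outputs. The answer is any function of the final state. The **size** of the model is $S=Ddb$.

In a **contextualized transformer**, every position has a state, initially its index and token. Every position applies $d$ such heads to the sink, the earlier positions and itself. Logits and values are functions of the two states involved. The size is again $Ddb$.

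## 3 An ambiguity index determines what can be learned without contextualization

Let $\pi$ be a distribution over pairs of distinct tasks, and write $u=\ell_t-\ell_{t'}$ for $(t,t')\sim\pi$. Let $\mathcal W_n=\{w:0\le w\le n,\ \mathbb E_Qw\le1\}$. Define
$$I_n(\pi)=n\max_{\|f\|\le1}\mathbb E_\pi\langle f,u\rangle^2+\max_{w\in\mathcal W_n}\mathbb E_\pi\mathbb E_Q[wu^2].$$
The first term measures how well one feature, averaged over the prompt, separates a random pair. The second measures how well one selected example does so. Both choices are made before the pair is drawn.

For $U\subseteq\mathcal T$ with $|U|\ge2$, let $\pi_U$ be uniform on the pairs of distinct tasks in $U$. The **ambiguity indices** are
$$A_n^{\rm one}=\max_\pi\frac1{I_n(\pi)},\qquad A_n^{\rm deep}=\max_U\frac1{I_n(\pi_U)}.$$

**Theorem 1.** *Assume overlap. Let $A_n=A_n^{\rm one}$ for uncontextualized transformers of depth one, and $A_n=A_n^{\rm deep}$ for those of unrestricted depth.*

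*(a) If a model of size $S$ identifies the family from $n$ examples, then $A_n\le(S+B)^C$.*

*(b) For every $n$, some model of size at most $(A_n+B)^C$ identifies the family from at most $n(A_n+B)^C$ examples. Its attention ignores the query, and its values depend only on the example. In the second case, depth $O(\log N)$ suffices.*

Note that $I_{nk}\le kI_n$. Hence, when $B$ is polylogarithmic in $n$, polylogarithmic size and $n\,\mathrm{polylog}(n)$ examples suffice **if and only if** $A_n\le\mathrm{polylog}(n)$.

For a single pair, $I_n\le2n\|u\|^2$. For any $\pi$, the operator $\mathbb E_\pi[u\otimes u]$ has rank at most $N$ and trace at least $1/n_*$. Therefore
$$\frac{n_*}{2n}\le A_n^{\rm deep}\le A_n^{\rm one}\le\frac{Nn_*}{n}.\tag{1}$$
An unrestricted learner can use the whole trace of this operator. A small uncontextualized model is limited to its top eigenvalue and its largest diagonal entries.

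## 4 Isolated examples act only through population means and a few samples

For an unknown task $P$, consider two oracles of **resolution** $m$:

- $\mathrm{Avg}(f)$ returns any number within $\|f\|/\sqrt m$ of $\mathbb E_Pf$. The choice may depend on the past.
- $\mathrm{Get}(E)$, defined when $Q(E)\ge1/m$, returns a fresh sample from $P(\cdot\mid E)$.

A $D$-round algorithm submits $D$ batches of calls. Each batch may depend on the answers to earlier batches.

**Theorem 2.** *Assume overlap, and let $\delta\in(0,1)$.*

*(a) Take an uncontextualized transformer of depth $D$ and size $S$ on $n$ examples, and put $k=(S+B+1/\delta)^C$. Some $D$-round algorithm with at most $k$ calls of resolution $nk$ reproduces its output within total variation $\delta$. This holds for every task and all admissible oracle answers.*

*(b) Conversely, a $D$-round algorithm with at most $k\ge D$ calls of resolution $m$ can be executed, with failure probability at most $\delta$, by an uncontextualized transformer of depth $D$. It has size at most $k'$ and uses at most $mk'$ examples, where $k'=(k+\log_2(m|Z|)+1/\eta+1/\delta)^C$. Its attention ignores the query, and its values depend only on the example.*

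The difficulty in (a) is that all layers read the same prompt. A later layer is chosen after an event of exponentially small probability has been observed, so a limit theorem in total variation does not apply. We instead control the probability of each typical transcript up to a small *relative* error (Lemma 4).

## 5 What does contextualization add?

**Theorem 3.**

*(a) Under overlap, a two-layer contextualized transformer of size $O(B^2)$ identifies the family from $N+O(n_*\log N/\eta)$ examples.*

*(b) Let $x$ be uniform on $[N]$. Task $t\in[N]$ assigns $+1$ to $x=t$ and $-1$ to all other inputs, and labels are flipped with probability $1/10$.*

- *A two-layer contextualized model of size $O(\log N)$ identifies $t$ from $O(N\log N)$ examples. Its FV is a weighted sum of fixed vectors $\psi(x_i)$, and contextualization affects only the weights.*
- *For fixed $\theta\in(0,1]$ and large $N$, every uncontextualized model that identifies $t$ from $n\le N^{2-\theta}$ examples has size $N^{\Omega(\theta)}$.*

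*(c) There is a family of $2^r$ tasks with $\eta=1/2$ that a contextualized model of size $\mathrm{poly}(r)$ identifies from $2^{O(r/\log r)}$ examples. Every uncontextualized model that identifies it from at most $2^r$ examples has size $2^{\Omega(r^{1/3})}$.*

Up to powers of $B$, part (a) shows that $N+n_*$ examples always suffice with contextualization. By (1) and Theorem 1, $Nn_*$ always suffice without it. In part (b), $n_*=\Theta(N)$, so both bounds are essentially attained.

## 6 Discussion

**Informativeness and corroboration.** Without noise, the family in Theorem 3(b) is solved by attending to a positive example. This is the preference for unambiguous examples studied by Wang et al. (2026). With noise, false positives look equally informative in isolation. The contextualized model checks each example against earlier ones before weighting it. The lower bound shows that a small model cannot replace this check by further processing at the last token.

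**Depth and contextualization have different roles.** Depth lets the last token concentrate on the tasks that remain plausible, which replaces $A^{\rm one}$ by $A^{\rm deep}$. It does not help much when the evidence separating one subfamily is spread over many directions and many examples. Contextualization can help there, because different positions can test different directions.

## 7 Conclusion

For finite overlapping task families, two explicit indices describe the power of one additive layer and of deep aggregation over isolated examples. Contextualization can exceed both.

**Limitations and future directions.** (1) The results concern what models can represent, and do not address training. (2) Size counts head output bits and not parameters, so the general constructions may need large MLPs. (3) The exponent $C$ is not optimized, and the lower bounds concern many-shot prompts. (4) We do not characterize families without overlap, or contextualized models when $N$ greatly exceeds $n$.

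## A FAQ

**1. Attention is already an average. Why does Theorem 2 need a proof?**

A head reports an empirical average to precision $2^{-b}$, which can be far finer than the sampling error. Its low-order bits can hold modular sums, hashes, or whole examples. Later layers can also subtract nearly equal sums to expose what remains. The theorem shows that, under overlap, all of these effects can be reproduced from a few means and samples.

**2. Does the lower bound allow position-dependent or query-dependent attention?**

Yes. Logits and values may depend arbitrarily on the position, the query, and everything the last token has seen.

## B Further Discussion of Related Work

**(1) Theory of task vectors.** Dong et al. (2026) analyze task vectors in linear transformers. Raj and Reddy (2026) interpret repeated pooling as adaptive inference and study Gaussian and tree priors. Their pooling model is a special case of Section 2.2 when its features are bounded and its outputs rounded. Young (2026) compares the expressivity of neural process architectures.

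**(2) Statistical queries.** The two oracles follow Kearns (1998), Chakraborty et al. (2013) and Canonne et al. (2015). Steinhardt et al. (2016) relate statistical queries to bounded communication per example. Abbe et al. (2021) show that high-precision averaged gradients can reveal samples. Our passage from oracles to an index follows the approach of Feldman (2017).

**(3) Lower bounds for particular families.** Communication arguments limit attention on specific problems (Sanford et al., 2023). They also give multi-pass tradeoffs for nearly uncorrelated alternatives (Dagan and Shamir, 2018), similar in form to Theorem 3(b). Theorem 1 gives both directions for every overlapping family.

**(4) Linear sketches.** The closest technique is that of Gribelyuk et al. (2024). They split a fixed integer sketch into sparse and dense parts, and compare specially constructed laws with many matching moments. We need such a comparison for given laws and adaptively chosen sums. The use of dissociated characters comes from Chang (2002), and was applied to sketches by Hosseini et al. (2019). Our trimming step resembles the outlier removal of Dunagan and Vempala (2004).

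## C Proof of Theorem 2

### C.1 Selecting a task in weighted distance

**Lemma 1.** *Let $0\le w\le2n$, $\mathbb E_Qw\le k$ and $\zeta\in(0,1)$. Put $k'=(k+B+1/\zeta)^C$. One round of at most $k'$ calls of resolution $nk'$ returns a set of tasks with the following property. With probability at least $1-\zeta$, it contains the true task $P$, and every member $P'$ satisfies $\sum_zw(z)|P(z)-P'(z)|\le\zeta$.*

*Proof.* As in Yatracos (1985), it suffices to estimate $\mathbb E_P[w\phi]$ within $\zeta/2$ for the at most $N^2$ functions $\phi=\operatorname{sign}(P_t-P_{t'})$. We then keep the tasks consistent with all estimates.

Ignore the set $\{w<\zeta/8\}$. Split the rest into $O(\log(2n/\zeta))$ sets $E$ on which $v\le w<2v$, for some $v\le2n$. Then $vQ(E)\le k$.

At resolution $m$, a set with $Q(E)<1/m$ contributes at most $2n/(\eta m)$ and is ignored. For any other set, $\mathrm{Avg}(1_E)$ estimates $2vP(E)\le2k/\eta$ within $2\sqrt{2nk/m}$. By Hoeffding's inequality, polynomially many calls to $\mathrm{Get}(E)$ estimate all the numbers $\mathbb E_P[w\phi/(2v)\mid E]$ to the required inverse-polynomial accuracy. Multiply the estimates and sum over $E$. ∎

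### C.2 From softmax to exact sums

An **additive protocol** has $D$ rounds. In round $j$ it chooses maps $g_{j,i}:Z\to\mathbb Z_q$ from its earlier observations, and observes $s_j=\sum_ig_{j,i}(z_i)$. Its length is $W=\lceil D\log_2q\rceil$.

**Lemma 2.** *The transformer in Theorem 2(a) is simulated within $\delta/2$, under every task, by a mixture of $D$-round additive protocols with $W\le\mathrm{poly}(S,B,1/\delta)$.*

*Proof.* Fix the initial state. There are then at most $S2^{3S}$ pairs consisting of a head and a possible incoming state. Fix one, and take a parameter $K_0$. Let $\tau$ be the largest example logit such that
$$\sum_{i=1}^nQ\{z:\alpha(h,i,z)\ge\tau\}\ge\min(K_0,n).$$

Some example has logit at least $\tau$, except with probability $e^{-\eta K_0}$. The expected number of examples with logit above $\tau$ is at most $K_0/\eta$. Hence that number is at most $K_1=\lceil6K_0/\eta\rceil$, except with probability $2^{-K_1}$. For polynomial $K_0$, both statements hold for all head–state pairs with probability at least $1-\delta/4$.

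Label the pairs $(i,z)$ by positive integers so that distinct sets of at most $K_1$ pairs have distinct sums. A greedy choice needs $O(K_1B)$ bits per label. One sum therefore reveals all examples with logit above $\tau$.

For the remaining examples, sum fixed-point approximations of $e^{\alpha-\tau}$ and $e^{\alpha-\tau}\psi$. After this rescaling, the full denominator is at least $1$. So polynomially many bits determine $o$ within $\delta2^{-b}/(4S)$. Clip the estimate to $[-1,1]$.

Using the same variables $U$, all rounded outputs then agree except with probability $\delta/4$. Finally, pack the integer sums of each layer into one sum. The mixture is over the initial state and the variables $U$. ∎

It remains to simulate one deterministic additive protocol within $\delta/2$. Set
$$M=\lceil C_0(W+B+D/\delta)\rceil,\qquad\varepsilon=2^{-M},\qquad K=M^5,\qquad\kappa=M^{-20},$$
where $C_0$ is a large absolute constant. Write $x\lesssim y$ when $x\le M^{O(1)}y$ with an absolute exponent. We use $|\cdot|$ for Euclidean norms.

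### C.3 Separating heavy and light examples

A prefix $s_1,\dots,s_{j-1}$ determines the maps $g_i=(g_{1,i},\dots,g_{j,i})$ into $\mathbb Z_q^j$. Along each branch of the protocol we maintain three objects:

- partitions $Z=L_i\sqcup R_i$ into light and heavy examples;
- a list $\Lambda$ of $r$ characters;
- features $f_i:L_i\to\mathbb R^r$, with one coordinate per character.

Initially $L_i=Z$ and $\Lambda$ is empty. Characters from earlier rounds ignore later coordinates. The *span* of $\Lambda$ is the set of products $\prod_\lambda\lambda^{k_\lambda}$ with $k\in\{-1,0,1\}^r$.

For nonempty $L_i$, write $Q_i=Q(\cdot\mid L_i)$ and $P_i=P(\cdot\mid L_i)$. Then $\eta^2Q_i\le P_i\le Q_i/\eta^2$. Define
$$v_i(\xi)=1-|\mathbb E_{Q_i}\xi(g_i)|,\qquad\Sigma=\varepsilon^2I+\sum_iQ(L_i)\operatorname{Cov}_{Q_i}f_i,$$
$$X_i(z)=\Sigma^{-1/2}\big(f_i(z)-\mathbb E_{Q_i}f_i\big)\ \text{ on }L_i,\qquad X_i=0\ \text{ on }R_i.$$

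At each prefix, start from the structure of the previous round. Apply the following moves until none is available.

1. If a character $\xi$ outside the span has $\sum_iQ(L_i)v_i(\xi)\le K$, append it to $\Lambda$. Its feature is $\arg\xi(g_i(z))-\arg\mathbb E_{Q_i}\xi(g_i)$, reduced to $(-\pi,\pi]$, with $\arg0=0$.
2. If $|X_i(z)|>\kappa$, move $z$ to $R_i$.
3. If $0<Q(L_i)<1/2$, move all of $L_i$ to $R_i$.

This construction does not depend on the task.

Call $J\subseteq\{i:L_i\ne\emptyset\}$ **regular** if it satisfies three conditions:

- $n-|J|\le6\sum_iQ(R_i)/\eta+M+2$;
- $\varepsilon^2\Sigma^{-1}+\sum_{i\in J}\operatorname{Cov}_{Q_i}X_i\succeq(\eta/2)I$;
- $\sum_{i\in J}v_i(\xi)\ge\eta K/2$ for every $\xi$ outside the span.

**Lemma 3.** *At every prefix, $r\le W$, the diagonal entries of $\Sigma$ are at most $5K$, and $\sum_iQ(R_i)\lesssim1$. For a fixed prefix and a prompt drawn from any task, $J=\{i:z_i\in L_i\}$ is regular with probability at least $1-\varepsilon$.*

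*Proof.* The $2^r$ subset products of $\Lambda$ are distinct. Otherwise the last character in a relation would lie in the span of its predecessors. Thus $r\le W$, and the procedure terminates.

When a feature $f$ is introduced, $v_i=\mathbb E_{Q_i}(1-\cos f)\ge(2/\pi^2)\mathbb E_{Q_i}f^2$. Moves 2 and 3 only decrease $\Sigma$. This proves the diagonal bound, and hence
$$\varepsilon^{2r}\le\det\Sigma\le(5K)^r.$$

Move 2 subtracts at least the rank-one contribution of $z$ from $\Sigma$. It therefore multiplies $\det\Sigma$ by at most $1-Q(z)\kappa^2$. The uses of move 1 divide a branch into at most $W+1$ phases. So the total mass removed by move 2 is at most
$$(W+1)W\kappa^{-2}\ln(5K/\varepsilon^2)\lesssim1.$$
Move 3 at most doubles this amount.

Positions belong to $J$ independently, with probabilities $P(L_i)\ge\eta Q(L_i)$. By scalar Chernoff bounds, the first condition fails with probability at most $\varepsilon/4$. The third fails with probability at most $2^We^{-\eta K/8}$.

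For the second, we use the matrix Chernoff bound (Tropp, 2012). It states that a sum of independent positive semidefinite $r\times r$ matrices of norm at most $\kappa^2$, with mean at least $\eta I$, is at least $(\eta/2)I$ except with probability $re^{-\eta/(8\kappa^2)}$. This applies after splitting $\varepsilon^2\Sigma^{-1}$ into small deterministic summands. The three failure probabilities total at most $\varepsilon$. ∎

For each prefix, define
$$\Phi(z)=\sum_iX_i(z),\qquad w(z)=1+\sum_i\big(|X_i(z)|^2+1_{R_i}(z)\big).$$
Since $\sum_i\mathbb E_QX_iX_i^\top\preceq I$, each coordinate of $\Phi$ has norm at most $\sqrt n$. Also $w\le2n$ and $\mathbb E_Qw\lesssim1$. Call two tasks **$\zeta$-close** at this prefix if
$$|\mathbb E_{P'}\Phi-\mathbb E_P\Phi|\le\zeta,\qquad\sum_zw(z)|P'(z)-P(z)|\le\zeta.$$

### C.4 A relative error bound for sums of light examples

**Lemma 4.** *Let $J$ be regular, and let $\mathcal E=\{\sum_{i\in J}g_i(z_i)=s\}$ for any $s$. Let $p$ and $p'$ be its probabilities under $\bigotimes_{i\in J}P_i$ and $\bigotimes_{i\in J}P_i'$.*

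*(i) Under the first measure, $\Pr(\mathcal E\mid z_i=z)\le20(p+\varepsilon)$ for all $i\in J$ and $z\in L_i$.*

*(ii) If $P$ and $P'$ are $\zeta$-close and $\zeta\le M^{-C}$, then $|p'-p|\lesssim\zeta p+\varepsilon$.*

*Proof.* Sums over $i$ range over $J$ unless stated otherwise. Put $T=\sum_iX_i(z_i)$.

**Step 1: a smooth substitute for the event.** Expand $1_{\mathcal E}$ in characters. For each $\xi$ in the span, fix an exponent vector $k_\xi$. Then $\prod_i\xi(g_i(z_i))$ is a constant of modulus one times $e^{\mathrm i\langle\Sigma^{1/2}k_\xi,T\rangle}$. The real part of the contribution of the span is therefore $F(T)$, where
$$F(u)=\operatorname{Re}\sum_\xi c_\xi e^{\mathrm i\langle\Sigma^{1/2}k_\xi,u\rangle},\qquad\sum_\xi|c_\xi|\le1.\tag{2}$$

Suppose $\mu_i\ge(\eta^2/2)Q_i$ for each $i$. Then $|\mathbb E_{\mu_i}\xi(g_i)|\le1-\eta^2v_i(\xi)/2$. By regularity, the product measure $\mu$ satisfies
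$$|\mu(\mathcal E)-\mathbb E_\mu F(T)|\le e^{-\eta^3K/4+1}\le\varepsilon.\tag{3}$$
The same bound holds when one coordinate is fixed.

The frequencies in (2) have length at most $r\sqrt{5K}\le M^4$. Put $\vartheta=M^{-7}/4$. On a segment of radius $\vartheta$, any function $H$ of the form (2) is within $1/(M+1)!\le\varepsilon$ of its degree-$M$ Taylor polynomial at the midpoint.

Markov's inequality states that $\sup_{[-1,1]}|y'|\le M^2\sup_{[-1,1]}|y|$ for polynomials $y$ of degree at most $M$. Applying it once or twice gives
$$|\nabla H(u)|,\ \|\nabla^2H(u)\|_{\rm op}\le16M^{18}\Big(\sup_{|u'-u|\le\vartheta}|H(u')|+\varepsilon\Big).\tag{4}$$

**Step 2: tilting the measure.** Fix any product measure with $\eta^2Q_i\le\mu_i\le Q_i/\eta^2$, and put $\bar p=\mu(\mathcal E)+\varepsilon$. Define
$$\Omega=\varepsilon^2\Sigma^{-1}+\sum_i\operatorname{Cov}_{\mu_i}X_i\succeq(\eta^3/2)I,\qquad Y_i=\Omega^{-1}(X_i-\mathbb E_{\mu_i}X_i).$$
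Then $|Y_i|\le4M^3\kappa$. Using $Q(L_i)\ge1/2$, we also have
$$\sum_i\mathbb E_\mu|X_i|^2\le2M^3,\qquad\sum_i\mathbb E_\mu|Y_i|^2\le8M^9,\qquad\sum_i\mathbb E_\mu|Y_i||X_i|\le4M^6.$$

For $|a|\le M^{-6}$, let $\mu^a$ have density $\prod_i(1+\langle a,Y_i\rangle)$ with respect to $\mu$. This is a product probability measure to which (3) applies. For a centered variable $x$ with $|x|\le1/M$, we have $\mathbb E(1+x)^M\le1+M^2\mathbb Ex^2$. So the density has $L^M(\mu)$ norm at most $e$. Hölder's inequality and $\bar p\ge2^{-M}$ give
$$\mu^a(\mathcal E)\le e\,\bar p^{\,1-1/M}\le6\bar p.$$

Define
$$H_a(u)=\mathbb E_{\mu^a}F(T+u),\qquad H_{a,i}(u)=\mathbb E_{\mu^a}F(T-X_i+u).$$
These functions have the form (2). By (3), $|H_a(0)|\le7\bar p$.

**Step 3: exchanging a shift for a tilt.** The values at $u\ne0$ are not probabilities, so they need a separate bound. Let $\Psi(\rho)\le1$ be the supremum of all $|H_a(u)|$ and $|H_{a,i}(u)|$ over $|a|+|u|\le\rho$.

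Fix $\rho\le2M\vartheta$. By (4), the gradients and Hessians of these functions on $|a|+|u|\le\rho+\kappa$ are bounded by
$$G=16M^{18}\big(\Psi(\rho+2\vartheta)+\varepsilon\big).$$

Let $|a|+|u|\le\rho$. We have $H_a(u)=\mathbb E_{\mu^a}H_{a,i}(u+X_i)$. Hence $H_a$ and $H_{a,i}$ differ at $u$ by at most $\kappa G$, and so do their gradients. It follows that
$$\big|H_{a,i}(u+X_i)-H_{a,i}(u)-\langle\nabla H_a(u),X_i\rangle\big|\le2\kappa G|X_i|.$$

The derivative of $H_a(u)$ with respect to $a$, in direction $y$, is
$$\sum_i\mathbb E_{\mu_i}\big[\langle y,Y_i\rangle H_{a,i}(u+X_i)\big].$$
The $Y_i$ are centered, and $\sum_i\mathbb E_{\mu_i}X_iY_i^\top=I-\varepsilon^2\Sigma^{-1}\Omega^{-1}$. For $|y|\le M^{-6}$, the form (2) gives
$$|\langle\nabla H_a(u),\varepsilon^2\Sigma^{-1}\Omega^{-1}y\rangle|\le\sqrt r\,\varepsilon|\Omega^{-1}y|\le\varepsilon.$$
The derivative in $a$ therefore differs from $\langle\nabla H_a(u),y\rangle$ by at most $8\kappa G+\varepsilon$.

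Integrate along the path $(a+\theta u,(1-\theta)u)$ for $0\le\theta\le1$, which stays in the same region. This gives $|H_a(u)-H_{a+u}(0)|\le8\kappa G+\varepsilon$. Consequently
$$\Psi(\rho)\le7\bar p+\varepsilon+9\kappa G\le9\bar p+\tfrac12\Psi(\rho+2\vartheta).$$
Iterating $M$ times yields
$$\Psi(2\vartheta)\le18\bar p+2^{-M}\le19\bar p.$$

With (3), this proves (i). With (4), it shows that the gradients and Hessians of $H_0$ and $H_{0,i}$ are $\lesssim\bar p$ on $|u|\le\kappa$. In particular, $|\nabla H_{0,i}(0)-\nabla H_0(0)|\lesssim\bar p\,\mathbb E_{\mu_i}|X_i|$. Taylor's formula now gives
$$\big|H_{0,i}(X_i(z))-H_{0,i}(0)-\langle\nabla H_0(0),X_i(z)\rangle\big|\lesssim\bar p\big(|X_i(z)|^2+\mathbb E_{\mu_i}|X_i|^2\big).\tag{5}$$

**Step 4: changing the task.** Take $\mu_i=(1-\theta)P_i+\theta P_i'$ and $\varphi(\theta)=\mathbb E_\mu F(T)$. Then
$$\varphi'(\theta)=\sum_i\sum_{z\in L_i}(P_i'-P_i)(z)\,H_{0,i}(X_i(z)).$$

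Put $\Delta=P'-P$, and write $P_i'-P_i=\Delta+e_i$ on $L_i$. Both $P(L_i)$ and $P'(L_i)$ are at least $\eta/2$, and $\sum_z|\Delta(z)|\le\zeta$. Thus
$$\sum_z|e_i(z)|\lesssim\zeta Q(R_i)+\sum_{z\in R_i}|\Delta(z)|.$$
By Lemma 3 and closeness, these quantities sum over $i$ to $\lesssim\zeta$.

Substitute (5) into $\varphi'$. The constant terms cancel, because $P_i'-P_i$ has total mass zero. The terms involving $e_i$ contribute $\lesssim\zeta\bar p$.

For the linear term, $\sum_i\sum_z\Delta(z)X_i(z)$ differs from $\mathbb E_{P'}\Phi-\mathbb E_P\Phi$ by at most $(n-|J|)\kappa\zeta$. Its length is therefore $\lesssim\zeta$. For the error term,
$$\sum_i\sum_z|\Delta(z)|\big(|X_i(z)|^2+\mathbb E_{\mu_i}|X_i|^2\big)\le\zeta+2M^3\zeta.$$

So $|\varphi'|\lesssim\zeta\bar p\le\zeta(\varphi+2\varepsilon)$. Integrating the derivative of $\ln(\varphi+2\varepsilon)$ and using (3) proves (ii). ∎

### C.5 The simulation

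Let the **extended transcript** $\tau_j$ consist of $s_1,\dots,s_j$ and the list $\omega_j$ of all $(i,z_i)$ that are heavy in round $j$. Heavy sets only grow along a branch, so $\tau_j$ determines $\tau_{j-1}$.

Fix a value of $\tau_j$, and regard the maps and heavy sets that it determines as fixed. Its probability factors as
$$\Pr\nolimits_P(\tau_j)=\Pr\nolimits_P(\omega_j)\,p_j.$$
Here $p_j$ is a probability of the kind in Lemma 4, with $J$ the set of positions missing from $\omega_j$.

Call $\tau_j$ *good* if $J$ is regular and $p_j\ge\sqrt\varepsilon$. There are at most $2^W$ sequences of sums. So $\tau_j$ is bad with probability at most $2^W(\varepsilon+\sqrt\varepsilon)$. The empty transcript is good, with $p_0=1$.

In round $j$, the simulator finds a task $P'$ that is $\zeta$-close to $P$ for the structures of rounds $j-1$ and $j$. Both structures are determined by $\tau_{j-1}$. It calls $\mathrm{Avg}$ on the coordinates of their functions $\Phi$, applies Lemma 1 to their weights $w$, and takes any consistent task. This uses one round of $\mathrm{poly}(M/\zeta)$ calls of resolution $n\,\mathrm{poly}(M/\zeta)$, and fails with probability at most $2\zeta$. The simulator then samples $\tau_j$ from $\Pr_{P'}(\cdot\mid\tau_{j-1})$.

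Fix a good $\tau_{j-1}$ and a successful choice of $P'$. For each position missing from $\omega_{j-1}$, define its *outcome* to be $z_i$ if that example is heavy in round $j$, and a blank otherwise. Let $x_i$ be the ratio of the probabilities of this outcome under $P_i'$ and $P_i$, using the light sets of round $j-1$. Then
$$\frac{\Pr_{P'}(\tau_j\mid\tau_{j-1})}{\Pr_P(\tau_j\mid\tau_{j-1})}=\frac{p_j'}{p_j}\cdot\frac{p_{j-1}}{p_{j-1}'}\cdot\prod_ix_i.\tag{6}$$

If $\tau_j$ is also good, Lemma 4(ii) puts each of the first two factors within $M^{O(1)}(\zeta+\sqrt\varepsilon)$ of $1$.

By Lemma 4(i), the true conditional law of $z_i$ given $\tau_{j-1}$ is at most $40P_i$. So $\mathbb E[(1-x_i)_+\mid\tau_{j-1}]$ is at most $40$ times the total variation between the two outcome laws. That distance is $\lesssim\sum_{z\in R_i}|P'(z)-P(z)|$, where $R_i$ is the heavy set of round $j$. These terms sum over $i$ to $\lesssim\zeta$.

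The total variation between the true and simulated transitions is the expected positive part of one minus (6). For nonnegative numbers, $(1-\prod y_i)_+\le\sum(1-y_i)_+$. Couple the two processes one round at a time. They separate with probability at most
$$2D\,2^W(\varepsilon+\sqrt\varepsilon)+D\,M^{O(1)}(\zeta+\sqrt\varepsilon).$$
This is at most $\delta/2$ when $\zeta$ is a sufficiently small fixed power of $1/M$ and $C_0$ is large. Together with Lemma 2, this proves Theorem 2(a). ∎

### C.6 The converse

Reserve $k$ slots in each round. Give each slot its own block of $n_0=\lceil16mk/(\eta\delta)\rceil$ examples, and heads for both kinds of call. Large logit gaps make all unwanted attention negligible.

For $\mathrm{Get}(E)$, attend to the first example of the block that lies in $E$, using its bits as values. Such an example exists except with probability $e^{-\eta n_0/m}\le\delta/k$, and it has law $P(\cdot\mid E)$.

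For $\mathrm{Avg}(f)$, normalize $\|f\|=1$ and clip $f$ to $[-\beta,\beta]$, where $\beta=4\sqrt m/\eta$. Since $\mathbb E_Pf^2\le1/\eta$, clipping changes the mean by at most $1/(4\sqrt m)$. By Chebyshev's inequality, the block mean $\bar f$ has a further error of at most $1/(4\sqrt m)$, except with probability $\delta/k$.

Give each example of the block weight $2+f(z_i)/\beta$ and value $1$. Give the sink weight $n_0$ and value $0$. The head returns
$$\frac{2+\bar f/\beta}{3+\bar f/\beta}.$$
So $b=O(\log(2m/\eta))$ bits give an admissible answer. The state updates run the algorithm. ∎

## D Proof of Theorem 1

**Part (a).** Apply Theorem 2(a) with $\delta=1/24$. We obtain an algorithm with success probability at least $5/8$, making $k\le(S+B)^{O(1)}$ calls of resolution $m=nk$. We compare its run on $P_t$ with a reference run on a law $P^\circ$, in which means are answered exactly.

- At unrestricted depth, fix $U$ and put $\pi=\pi_U$. Draw $t$ uniformly from $U$, and let $P^\circ$ be the average of the laws in $U$. The reference run is independent of $t$, so it outputs $t$ with probability at most $1/2$.
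- At depth one, fix any $\pi$. Draw $(t,t')\sim\pi$ and let $P^\circ=P_{t'}$. The reference run outputs $t$ with probability at most $3/8$.

In both cases, the calls of the reference run are independent of the random task or pair. Put $I=I_n(\pi)$ and $y=(P_t-P^\circ)/Q$. A variance is at most the mean squared difference over distinct pairs. So in both cases
$$\mathbb E\langle f,y\rangle^2\le\|f\|^2I/n,\qquad\mathbb E\,\mathbb E_Q[wy^2]\le I\quad\text{for }w\in\mathcal W_n.$$

Let the oracle for $P_t$ answer $\mathrm{Avg}(f)$ by $\mathbb E_{P^\circ}f$ whenever this is admissible. By Markov's inequality, it is inadmissible with probability at most $kI$.

For $\mathrm{Get}(E)$, the two conditional laws are at total variation distance at most $\eta^{-1}\mathbb E_Q[|y|\mid E]$. The weight $1_E/(kQ(E))$ belongs to $\mathcal W_n$. Hence the expected distance is at most $\sqrt{kI}/\eta$.

The two runs must separate with probability at least $1/8$. Therefore
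$$1/8\le k\big(kI+\sqrt{kI}/\eta\big),$$
which gives $1/I\le(S+B)^C$.

**Part (b).** Write $A=A_n$. For a positive semidefinite operator $\Gamma$ on $L^2(Q)$ of trace at most one, and for $w\in\mathcal W_n$, define a pseudometric by
$$\varrho(t,t')^2=n\langle u,\Gamma u\rangle+\mathbb E_Q[wu^2],\qquad u=\ell_t-\ell_{t'}.$$
Then $I_n(\pi)=\max_{\Gamma,w}\mathbb E_\pi\varrho^2$.

*One round of elimination.* Given $(\Gamma,w)$, we can keep the true task $t$ and discard every $t'$ with $\varrho(t,t')\ge1/(8\sqrt A)$. For such a pair, one of the two terms of $\varrho^2$ is at least $1/(128A)$.

Suppose it is the first. Write $\Gamma=\sum_j\gamma_je_j\otimes e_j$ with orthonormal $e_j$, and take $f=\sum_j\pm\sqrt{\gamma_j}\,e_j$ with random signs. Then $\|f\|\le1$. By the Paley–Zygmund inequality, $\langle f,u\rangle^2\ge1/(512nA)$ with probability at least $3/16$. So some list of $O(\log N)$ functions separates all such pairs. Calls to $\mathrm{Avg}$ of resolution $O(n(A+1))$ detect the separation.

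Suppose it is the second. Since $|u|\le1/\eta$, we have $\sum_zw|P_t-P_{t'}|\ge\eta/(128A)$, and Lemma 1 applies.

The round uses $\mathrm{poly}(A+B)$ calls of resolution $n\,\mathrm{poly}(A+B)$. Its failure probability can be made smaller than any fixed inverse power of $B$.

*Depth one.* By the minimax theorem, some $(\Gamma,w)$ has $\varrho^2\ge1/A$ on every pair. One round therefore identifies the task.

*Unrestricted depth.* Let $V$ be the current set of candidates, with $|V|\ge2$. Consider a game in which one player chooses $(\Gamma,w)$, and the other chooses $V'\subseteq V$ with $|V'|\ge0.9|V|$. The payoff to the first player is
$$|V|^{-2}\sum_{t,t'\in V'}\varrho(t,t')^2.$$

For any distribution of $V'$, let $U=\{t:\Pr(t\in V')\ge2/3\}$. Then $|U|\ge0.7|V|>1$, and each pair from $U$ lies in $V'$ with probability at least $1/3$. The best response to $\pi_U$ therefore earns at least
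$$\frac{|U|(|U|-1)}{3|V|^2A}\ge\frac1{16A}.$$

By minimax, one choice of $(\Gamma,w)$ gives every such $V'$ diameter at least $1/(4\sqrt A)$. The survivors of an elimination round have smaller diameter, so there are fewer than $0.9|V|$ of them. After $O(\log N)$ rounds, only the true task remains.

In both cases, Theorem 2(b) turns the algorithm into the required transformer. ∎

## E Proof of Theorem 3

**Part (a).** Put $g=\eta/(8n_*)$. For $t\ne t'$,
$$\sum_z\sqrt{P_t(z)P_{t'}(z)}\le1-\frac\eta8\|\ell_t-\ell_{t'}\|^2\le e^{-g}.$$
Take $n_0=\lceil2\ln(3N)/g\rceil$ examples from $P_t$, and apply Markov's inequality to the square root of the likelihood ratio. The empirical mean of $\ln\ell_t$ exceeds that of $\ln\ell_{t'}$ by more than $g$, except with probability $e^{-n_0g/2}\le1/(3N)$.

In the first layer, position $n_0+t$ averages $\eta\ln\ell_t$ over the first $n_0$ examples, to accuracy $\eta g/4$. In the second layer, the last token attends to the position with the largest result and copies the bits of $t$. Both $d$ and $b$ are $O(B)$.

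**Part (b), construction.** Let $\psi(x)\in\{\pm1\}^{\lceil\log_2N\rceil}$ encode $x$, and put $c=\lceil\log_2(100N)\rceil$. In the first layer, example $i$ attends to the examples $j\le i$ with the same input, using their labels as values. A large multiple of $\langle\psi(x_i),\psi(x_j)\rangle$ implements the match. Give the sink relative weight $10c$ and value zero. Up to an arbitrarily small error, the resulting score is
$$\sigma_i=\frac{\sum_{j\le i:\,x_j=x_i}y_j}{10c+\#\{j\le i:x_j=x_i\}}.$$

For each $x\ne t$, the numerator is a random walk that steps up with probability $1/10$. It reaches $c$ with probability at most $9^{-c}$. So, with probability at least $0.99$, all examples with $x_i\ne t$ have score at most $0.1$.

For $n=CN\log N$, with probability at least $0.9$, the input $t$ occurs at least $10c$ times with mean label at least $0.6$. Its last occurrence then has score at least $0.3$.

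With $b=6$, a gap of $0.1$ survives rounding. In the second layer, use logits $20\ln(10n)\,\sigma_i$ and values $\psi(x_i)$. At least $0.9$ of the attention falls on examples with input $t$. The signs of the FV therefore encode $t$.

**Part (b), lower bound.** Let $Q$ be the noisy law of the constant label $-1$, so that $\eta=1/9$. The function $\ell_t-1$ is supported on $x=t$, is bounded by $8$, and has squared norm $64/(9N)$. These functions are orthogonal. Therefore
$$I_n(\pi_{\mathcal T})\le128\,(n/N^2+1/N).$$
For $n\le N^{2-\theta}$, this gives $A_n^{\rm deep}\ge N^\theta/256$. Since $B=O(\log N)$, Theorem 1(a) proves the claim.

**Part (c).** Let $x$ be uniform on $\mathbb F_2^r$. Task $t\in\mathbb F_2^r$ gives the label $(-1)^{\langle t,x\rangle}$ with probability $(1+\gamma)/2$, and the opposite label otherwise. Take $\gamma=2^{-r^{1/3}}$ and $Q$ uniform.

The functions $\ell_t-1$ are orthogonal and have absolute value $\gamma$. So $I_n(\pi_{\mathcal T})\le8\gamma^2$ for $n\le2^r$, and Theorem 1(a) gives the lower bound.

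For the upper bound, we implement the algorithm of Blum, Kalai and Wasserman (2003). For large $r$, split the coordinates into $a=\lfloor\frac12\log_2r\rfloor$ blocks of length at most $\beta=\lceil r/a\rceil$.

To obtain one vote for the bit $t_j$, use a group of $(a+2r)2^\beta$ examples, all initially active. Spend one layer on each block that does not contain $j$. In that layer, each active example attends to the earliest active example of its group that agrees with it on the block. If this is itself, it becomes inactive. Otherwise it adds the two inputs and multiplies the two labels.

At most $2^\beta$ examples become inactive in each layer. Conditioning on the eliminated block and on the deactivated examples shows that the active inputs stay independent and uniform on the remaining coordinates. At the end, some active input equals the unit vector $e_j$, except with probability $e^{-2r}$. One more layer marks the first such example.

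Its label is a product of at most $2^a$ original labels, chosen using only the inputs. So it has correlation at least $\gamma^{2^a}\ge2^{-r^{5/6}}$ with $(-1)^{t_j}$.

Use $O(2^{2r^{5/6}}\log r)$ independent groups for each $j$. In a final layer, head $j$ averages their marked labels. Hoeffding's inequality and a union bound show that the signs recover $t$ with probability at least $2/3$. The model has depth $a+1$ and $d,b=O(r)$, and it uses $2^{O(r/\log r)}$ examples. ∎
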